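# Nonconvex Regularized Matrix Completion: A Short Proof of the Linear Rate of the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties on singular values reduce the bias of nuclear norm matrix completion, and the resulting problems are commonly solved by proximal gradient descent (PGD). The main theorem of Wen, Ying, Liu and Truong gives an eventually linear rate for PGD when the thresholding function is discontinuous. Their proof uses differentials of the singular value decomposition, the spectrum of a Hessian, and Kurdyka–Łojasiewicz theory. We replace all three by von Neumann's trace inequality and obtain the same rate under fewer hypotheses. The theorem relies on an asymptotic orthogonality property that was regarded as automatic. We show that it fails if this property is dropped, and that a second use of the trace inequality replaces the property by a weaker bound on the residual. The companion theorem on restricted strictly local minimizers is false as stated, and we prove a corrected form.

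## I. Introduction

Matrix completion asks for a low-rank $m\times n$ matrix that fits data $Y$ observed on a set $\Omega$ of entries. The nuclear norm gives a convex formulation, but it shrinks large singular values as much as small ones. A concave penalty $R$ lessens this effect and leads to the problem

$$
\min_X\ F(X):=G(X)+\lambda\bar R(X),\qquad G(X)=\tfrac12\|\mathcal P_\Omega(X-Y)\|^2,\qquad \bar R(X)=\sum_iR(\sigma_i(X)),\tag{1}
$$

where $\lambda>0$. The rank and the Schatten-$q$ penalties with $0<q<1$ are the standard examples. Their thresholding functions have a jump.

Bounded PGD sequences converge to stationary points under the Kurdyka–Łojasiewicz (KL) property [2]. For sparse vectors and jumping thresholds, finite support convergence and an eventually linear rate were proved in [3]. In [4], local linear rates were obtained for partly smooth nonconvex penalties under nondegeneracy conditions. In [5], the exact local rate of fixed-rank hard thresholding with noiseless data was derived from an expansion of the truncated singular value decomposition (SVD).

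For problem (1), Wen, Ying, Liu and Truong [1] carried the scheme of [3] over to matrices. Their analysis culminates in the linear rate of [1, Theorem 3], which we take as their main theorem. Its proof, the only one known to us, differentiates the SVD twice and diagonalizes the resulting Hessian with Kronecker and commutation matrices. It relies on [2] for convergence of the sequence. The Hessian formula [1, Lemma 2] is also incorrect: for $R(x)=x$ and $1\times2$ matrices, it makes the Hessian of the Euclidean norm vanish.

### A. Contribution

The rate depends only on a monotonicity inequality, which follows directly from the trace inequality. The resulting contraction holds near a cluster point, so it also proves convergence of the sequence. We obtain:

1. a short proof of [1, Theorem 3] with the same constant, without its KL and Hessian hypotheses (Theorem 2, proved by Lemma 1 and Appendices A and C);
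2. a stronger theorem, in which a residual bound replaces the orthogonality property (Theorem 3);
3. a corrected form of [1, Theorem 2] on restricted strictly local minimizers (Theorem 1);
4. examples showing that [1, Theorems 1 and 2] are false as stated, and that [1, Theorem 3] is false without the orthogonality property.

Several ingredients are borrowed. Freezing the rank by means of the jump, and combining strong monotonicity with the Cauchy–Schwarz inequality, come from [3] and [1]. The computations (12) and (13) are those of [1]. Lemma 1 is the singular value form of a monotonicity principle that goes back to Hill; see [6]. Related Lipschitz bounds for singular value maps appear in [7] and, for continuous thresholding, in [8, Proposition 3].

*Outline:* Section II recalls the proximity operator and the algorithm. Section III states the convergence results, Section IV gives the examples, and Section V concludes. The longer proofs are in the appendices.

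*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius (or Euclidean) norm and inner product. $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. The vector $\boldsymbol\sigma(X)$ lists the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\sigma_i(X)=0$ for $i>\min(m,n)$. Two matrices are *aligned* if $A=\sum_i\sigma_i(A)u_iv_i^T$ and $B=\sum_i\sigma_i(B)u_iv_i^T$ for the same orthonormal systems $(u_i)$ and $(v_i)$.

## II. Proximity Operator and Proximal Gradient Algorithm

### A. Penalties with Discontinuous Thresholding

For $t\ge0$ and $\eta>0$, let $P_{R,\eta}(t)$ be the set of minimizers of $R(x)+\frac\eta2(x-t)^2$ over $x\ge0$. The next two assumptions hold throughout. They are implied by Assumptions 1 and 2 of [1].

**Assumption 1.** $R$ is nondecreasing on $[0,\infty)$ and $R(0)=0$. On $(0,\infty)$ it is $C^2$, and $R''$ is nonpositive and nondecreasing.

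**Assumption 2.** For each $\eta>0$ there are $\tau_\eta,\beta_\eta>0$ such that $P_{R,\eta}(t)$ is $\{0\}$ for $t<\tau_\eta$, is $\{0,\beta_\eta\}$ for $t=\tau_\eta$, and is one point of $[\beta_\eta,\infty)$ for $t>\tau_\eta$.

In particular, $\bar R$ is nonnegative and lower semicontinuous.

### B. Singular Value Thresholding

We use von Neumann's trace theorem [9]: real matrices of the same size satisfy

$$
\langle A,B\rangle\le\langle\boldsymbol\sigma(A),\boldsymbol\sigma(B)\rangle,\quad\text{equivalently}\quad\|A-B\|\ge\|\boldsymbol\sigma(A)-\boldsymbol\sigma(B)\|,\tag{2}
$$

with equality if and only if they are aligned. It yields the following known description of the proximity operator of $\bar R$ [8], [10].

**Property 1 [Singular value thresholding].** Every minimizer $X$ of $\bar R(X)+\frac\eta2\|X-Q\|^2$ is aligned with $Q$ and satisfies $\sigma_i(X)\in P_{R,\eta}(\sigma_i(Q))$.

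Indeed, by (2) the objective is at least $\sum_i[R(\sigma_i(X))+\frac\eta2(\sigma_i(X)-\sigma_i(Q))^2]$, hence at least the sum of the scalar minima. Thresholding an SVD of $Q$ attains this value, so both inequalities are equalities at every minimizer.

### C. PGD Algorithm

Fix $L>1$ and put $Q(X)=X-\frac1L\mathcal P_\Omega(X-Y)$. The algorithm is

$$
X^{k+1}\in\arg\min_X\Big\{\lambda\bar R(X)+\frac L2\|X-Q^k\|^2\Big\},\qquad Q^k=Q(X^k).\tag{3}
$$

Write $\beta=\beta_{L/\lambda}$ and $\phi(x)=x+\lambda R'(x)/L$. A nonzero $x\in P_{R,L/\lambda}(t)$ satisfies $x\ge\beta$ and $\phi(x)=t$. Thus, if $X^{k+1}$ has nonzero singular values $x_1\ge\dots\ge x_r$, Property 1 gives a common SVD

$$
X^{k+1}=\sum_{i\le r}x_iu_iv_i^T,\qquad Q^k=\sum_{i\le r}\phi(x_i)u_iv_i^T+\sum_{i>r}\sigma_i(Q^k)u_iv_i^T.\tag{4}
$$

## III. Convergence Analysis

We begin with a definition from [1] and the lemma that takes the place of the Hessian calculus.

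**Definition 1 [Restricted strictly local minimizer].** $X^*$ is an $\Omega$-restricted strictly local minimizer of $F$ if $F(X^*+E)>F(X^*)$ for all sufficiently small $E\ne0$ supported on $\Omega$.

**Lemma 1.** If $A$ is aligned with $B$, and $A'$ is aligned with $B'$, then

$$
\langle A-A',B-B'\rangle\ge\langle\boldsymbol\sigma(A)-\boldsymbol\sigma(A'),\boldsymbol\sigma(B)-\boldsymbol\sigma(B')\rangle .
$$

*Proof:* Expand both sides. By alignment, $\langle A,B\rangle$ and $\langle A',B'\rangle$ equal their counterparts on the right. Apply (2) to the two cross terms. ∎

### A. Cluster Points and Rank Convergence

**Lemma 2 [Rank convergence].** Let $X^*$ be a cluster point of a sequence generated by (3). Then:

(i) $F(X^k)$ is nonincreasing and $\|X^{k+1}-X^k\|\to0$;

(ii) $X^*$ is a fixed point of (3) and a stationary point of $F$;

(iii) $\operatorname{rank}X^k=\operatorname{rank}X^*$ for all large $k$.

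*Proof:* See Appendix A.

From now on, $X^*$ is a cluster point of rank $r$. If $r=0$, the iterates are eventually zero, so we take $r\ge1$. Set

$$
Q^*=Q(X^*),\qquad x_i^*=\sigma_i(X^*),\qquad s_i=\sigma_i(Q^*),\qquad\sigma=x_r^*,\qquad w=Ls_{r+1}.
$$

By (ii), the pair $X^*,Q^*$ also has the form (4). The number $w$ is the spectral norm of the part of the residual $\mathcal P_\Omega(Y-X^*)$ orthogonal to both the row and column spaces of $X^*$.

### B. Restricted Strictly Local Minimizers

**Theorem 1 [Restricted strictly local minimizer].** If

$$
1+\lambda R''(\sigma)>0\qquad\text{and}\qquad w<\sigma+\lambda R'(\sigma),\tag{5}
$$

then $X^*$ is an $\Omega$-restricted strictly local minimizer of $F$.

The proof is in Appendix B. The first inequality is the form [1, (22)] in which the hypothesis of [1, Theorem 2] is applied. The second is absent from [1]. By Example 1, it can be neither omitted nor made non-strict.

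### C. Eventually Linear Convergence Rate

Let $\mathcal N_\delta$ be the set of rank-$r$ matrices $X$ with $\|X-X^*\|<\delta$. For such $X$, split $Q=Q(X)$ as $Q_r+Q_{r\perp}$, where $Q_r$ consists of the first $r$ terms of an SVD. If singular values are tied, we use the SVDs (4) for $Q^k$ and $Q^*$, as is done in [1]. Put

$$
H_1=Q_r-Q_r^*,\qquad H_2=Q_{r\perp}-Q^*_{r\perp}.
$$

**Assumption 3.** There are $\delta>0$, $\gamma\in[0,1)$ and $\xi\in(0,1]$ such that, for $X\in\mathcal N_\delta$:

(a) $\|H_2\|^2\ge\gamma\|Q-Q^*\|^2$ and $\|\mathcal P_\Omega(X-X^*)\|^2\ge\xi\|X-X^*\|^2$;

(b) $\langle H_1,H_2\rangle=\alpha(X)(\|H_1\|^2+\|H_2\|^2)$, where $\alpha(X)\to0$ as $X\to X^*$.

This is Assumption 3 of [1], without its requirement that the two ratios bounded below in (a) be less than one. Part (b) is the orthogonality property [1, (25)]. In [1] it is asserted as a fact, incorporated in Assumption 3, and named as a requirement after Theorem 3. Example 2 shows that it must be read as a hypothesis.

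Define

$$
a=1+\frac{\lambda R''(\sigma)}L,\qquad\nu=1-\frac{2\xi}L+\frac\xi{L^2},\qquad\theta=\sqrt{(1-\gamma)\nu}.
$$

**Theorem 2 [Eventually linear rate; Theorem 3 of [1]].** Suppose that Assumption 3 holds at the cluster point $X^*$ and that $a>\theta$. Then the whole sequence converges to the stationary point $X^*$. For every $\rho\in(\theta/a,1)$ and all large $k$,

$$
\|X^{k+1}-X^*\|\le\rho\|X^k-X^*\|,\qquad\|X^{k+1}-X^*\|\le\frac\rho{1-\rho}\|X^{k+1}-X^k\|.\tag{6}
$$

The proof is in Appendix C. The remaining results examine hypothesis (b) and are not needed for it.

**Proposition 1.** Assumption 3(b) implies $w=0$.

*Proof:* See Appendix D.

The second condition in (5) is therefore automatic under Assumption 3. This recovers the combined claim of [1].

**Corollary 1 [Linear convergence to a restricted minimizer].** Under the conditions of Theorem 2, if $1+\lambda R''(\sigma)>0$, then PGD converges at an eventually linear rate to an $\Omega$-restricted strictly local minimizer.

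Proposition 1 also shows that (b) is restrictive. When $w=0$, formula (4) gives $\nabla G(X^*)=-\lambda\sum_{i\le r}R'(x_i^*)u_iv_i^T$. If this is nonzero, a small step along it preserves the rank and changes only observed entries, which Assumption 3 of [1] forbids. So the full hypotheses of [1], with (b), hold only at exact fits with $R'(\sigma)=0$, and never for Schatten-$q$ penalties. The next theorem removes this limitation.

**Theorem 3 [Linear rate without orthogonality].** Suppose that Assumption 3(a) holds at $X^*$, and put

$$
a'=\min\Big\{a,\ 1+\frac{\lambda R'(\sigma)-2w}{L\sigma}\Big\}.
$$

If $a>0$ and $aa'>\theta^2$, then the conclusions of Theorem 2 hold for every $\rho\in(\theta/\sqrt{aa'},1)$.

The proof is in Appendix E. Since $w=0$ gives $a'=a$, Theorem 3 contains Theorem 2.

**Corollary 2 [Small residual].** Suppose that the second inequality of Assumption 3(a) holds and that $\max\{\lambda|R''(\sigma)|,\,w/\sigma\}\le\xi/3$. Then PGD converges to $X^*$ at an eventually linear rate, and $X^*$ is an $\Omega$-restricted strictly local minimizer.

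Indeed, (5) holds, and with $\gamma=0$ we have $aa'\ge(1-\frac\xi{3L})(1-\frac{2\xi}{3L})>1-\frac\xi L>\theta^2$.

## IV. Examples

Both examples use the rank penalty and $L=2$, so the threshold is $\sqrt\lambda$. Here $F$ is semialgebraic, hence a KL function [2]. The penalty $\sum_{i\le r}R(\sigma_i(X))$ is constant near $X^*$, so the Hessian conditions of [1, Theorems 1 and 2] hold. Also $a=1>\theta$.

**Example 1 [A limit that is not a minimizer].** Let $\lambda=3$ and $Y=\operatorname{diag}(2,y,0)$ with $2\le y\le3$. Let $\Omega$ contain the leading $2\times2$ block, and start at $X^*=\operatorname{diag}(2,0,0)$. Then $Q^*=\operatorname{diag}(2,y/2,0)$, so the sequence is constant, with $\sigma=2$ and $w=y$. For $z=(\cos t,\sin t,0)^T$, the matrix $2zz^T-X^*$ is supported on $\Omega$, and

$$
F(2zz^T)-F(X^*)=-2(y-2)\sin^2t.
$$

For $y>2$, the limit is not a local minimizer, restricted or otherwise. This contradicts [1, Theorems 1 and 2]. For $y=2$, the second condition in (5) becomes an equality, and $X^*$ is not a strict minimizer.

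**Example 2 [Sublinear convergence].** Let $I$ and $J$ be the $3\times3$ identity and all-ones matrices. Take $\lambda=9$ and

$$
\mathbf 1_\Omega=\begin{pmatrix}I&J-I\\J-I&I\end{pmatrix},\qquad Y=\begin{pmatrix}2J&J/2\\J/2&2J\end{pmatrix},\qquad X^*=\begin{pmatrix}J&J\\J&J\end{pmatrix}.
$$

Assumption 3(a) holds at $X^*$, with both ratios less than one. Nevertheless, there are PGD sequences with $X^k\to X^*$ and $\sum_k\|X^k-X^*\|=\infty$. Appendix F verifies these claims. Hence [1, Theorem 3] fails without (b).

## V. Conclusion

The eventually linear rate of PGD with discontinuous thresholding follows from the monotonicity of one scalar function, transferred to matrices by the trace inequality. Neither derivatives of singular vectors nor the KL property are needed. Unlike the support of a sparse vector, the singular subspaces can still rotate after the rank has frozen. This is why both the rate and local minimality involve the residual $w$.

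## Appendix A: Proof of Lemma 2

(i) Compare $X^{k+1}$ with $X^k$ in (3), and use $G(X+E)\le G(X)+\langle\nabla G(X),E\rangle+\frac12\|E\|^2$. This gives

$$
F(X^{k+1})\le F(X^k)-\tfrac{L-1}2\|X^{k+1}-X^k\|^2.
$$

Since $F\ge0$, the steps tend to zero.

(ii) If $X^{k_j}\to X^*$, then $X^{k_j+1}\to X^*$ and $Q^{k_j}\to Q^*$. By lower semicontinuity, $X^*$ minimizes $\lambda\bar R+\frac L2\|\cdot-Q^*\|^2$. As $G$ is convex, this implies $F(X)\ge F(X^*)-\frac L2\|X-X^*\|^2$ for all $X$, so $0\in\partial F(X^*)$.

(iii) The singular values of $X^*$ and of $X^k$, $k\ge1$, lie in $\{0\}\cup[\beta,\infty)$. By (2), two such matrices at distance less than $\beta$ have the same rank. Apply this to consecutive iterates, and then to $X^{k_j}$ and $X^*$. ∎

## Appendix B: Proof of Theorem 1

Choose $\mu\in(0,1)$ with $\mu+\lambda R''(\sigma)>0$ and $w<\mu\sigma+\lambda R'(\sigma)$. Put

$$
Z=X^*-\frac1\mu\nabla G(X^*)=X^*+\frac L\mu(Q^*-X^*).
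$$

In the common SVD of $X^*$ and $Q^*$, the coefficients of $Z$ are $z_i=x_i^*+\lambda R'(x_i^*)/\mu$ for $i\le r$ and $z_i=Ls_i/\mu$ for $i>r$. The choice of $\mu$ makes them nonincreasing, so $Z$ is aligned with $X^*$.

We claim that $x_i^*$ is a local minimizer of $\psi_i(x)=\lambda R(x)+\frac\mu2(x-z_i)^2$ on $[0,\infty)$. For $i\le r$, we have $\psi_i'(x_i^*)=0$ and $\psi_i''(x_i^*)>0$. For $i>r$, we have $\psi_i(x)-\psi_i(0)\ge\lambda R(x)-wx$. Since $0$ and $\beta_\eta$ both belong to $P_{R,\eta}(\tau_\eta)$,

$$
\eta\tau_\eta=\min_{x>0}\{R(x)/x+\eta x/2\}.
$$

The minimum is attained, so it increases strictly with $\eta$. Taking $\eta=L/\lambda$, we get for small $x>0$

$$
R(x)/x\ge2\eta\tau_{2\eta}-\eta x>\eta\tau_\eta\ge\eta s_{r+1}=w/\lambda.
$$

This proves the claim.

For $X=X^*+E$ near $X^*$, inequality (2) now gives

$$
\lambda\bar R(X)+\frac\mu2\|X-Z\|^2\ge\sum_i\psi_i(\sigma_i(X))\ge\sum_i\psi_i(x_i^*)=\lambda\bar R(X^*)+\frac\mu2\|X^*-Z\|^2.\tag{7}
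$$

Expanding the squares and the quadratic $G$ yields

$$
F(X^*+E)-F(X^*)\ge\tfrac12\|\mathcal P_\Omega E\|^2-\tfrac\mu2\|E\|^2.\tag{8}
$$

The right side is positive when $E\ne0$ is supported on $\Omega$. ∎

## Appendix C: Proof of Theorem 2

Write $E^k=X^k-X^*$ and fix $b\in(\theta/\rho,a)$. The function $\phi'$ is continuous and nondecreasing, with $\phi'(\sigma)=a\le1$. Also $(1-\gamma)\nu<\rho^2b^2$. We can therefore choose $\delta\in(0,\beta)$ so small that Assumption 3 applies, $|\alpha|<\frac12$ on $\mathcal N_\delta$, and

$$
\phi'\ge b\ \text{ on }[\sigma-\delta,\infty),\qquad\Big(\frac1{1+2\alpha}-\gamma\Big)\nu\le\rho^2b^2\ \text{ on }\mathcal N_\delta.\tag{9}
$$

Suppose that $X^k,X^{k+1}\in\mathcal N_\delta$, and form $H_1,H_2$ at $X=X^k$.

*The thresholding step.* The function $g(x)=\phi(x)-bx$ is nonnegative and nondecreasing on $[\sigma-\delta,\infty)$. By (2), this interval contains the nonzero singular values $x_i$ of $X^{k+1}$ and $x_i^*$ of $X^*$. By (4), the matrix $Q_r^k-bX^{k+1}$ thus has singular values $g(x_i)$, followed by zeros, and is aligned with $X^{k+1}$. The same holds for $Q_r^*-bX^*$ and $X^*$. Lemma 1 gives

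$$
\langle H_1-bE^{k+1},E^{k+1}\rangle\ge\sum_{i\le r}\big(g(x_i)-g(x_i^*)\big)(x_i-x_i^*)\ge0.\tag{10}
$$

By the Cauchy–Schwarz inequality,

$$
b\|E^{k+1}\|\le\|H_1\|.\tag{11}
$$

*The gradient step.* Since $H_1+H_2=Q^k-Q^*=E^k-\mathcal P_\Omega E^k/L$, Assumption 3 and (9) give

$$
\|Q^k-Q^*\|^2=\|E^k\|^2-\Big(\frac2L-\frac1{L^2}\Big)\|\mathcal P_\Omega E^k\|^2\le\nu\|E^k\|^2,\tag{12}
$$

$$
\|H_1\|^2\le\Big(\frac1{1+2\alpha(X^k)}-\gamma\Big)\|Q^k-Q^*\|^2\le\rho^2b^2\|E^k\|^2.\tag{13}
$$

Together with (11), this shows that $\|E^{k+1}\|\le\rho\|E^k\|$.

*Convergence of the sequence.* By Lemma 2, there is $k_0$ such that $\|E^{k_0}\|<\delta/2$ and, from $k_0$ on, all iterates have rank $r$ and all steps are shorter than $\delta/2$. If $k\ge k_0$ and $\|E^k\|<\delta/2$, then $X^k,X^{k+1}\in\mathcal N_\delta$, so $\|E^{k+1}\|\le\rho\|E^k\|<\delta/2$. Induction proves the first inequality in (6), and hence convergence. The second follows from $\|E^k\|\le\|E^{k+1}\|+\|X^{k+1}-X^k\|$. ∎

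## Appendix D: Proof of Proposition 1

We may assume that $r<\min(m,n)$. Write matrices in the common singular bases of $X^*$ and $Q^*$. The rank-$r$ manifold has the same tangent space $\mathcal T$ at $X^*$ and at $Q_r^*$. It consists of the matrices whose entries vanish when both indices exceed $r$.

Let $K=u_rv_{r+1}^T+u_{r+1}v_r^T$. Since $L>1$, the map $E\mapsto\mathcal P_{\mathcal T}(E-\mathcal P_\Omega E/L)$ is positive definite on $\mathcal T$, so it sends some $E\in\mathcal T$ to $K$. Take rank-$r$ matrices $X=X^*+\varepsilon E+O(\varepsilon^2)$. By (b), both $H_1$ and $H_2$ are $O(\varepsilon)$. Along a sequence $\varepsilon\to0$, we thus have $H_1/\varepsilon\to A\in\mathcal T$ and $H_2/\varepsilon\to B$, where

$$
A+\mathcal P_{\mathcal T}B=K,\qquad\langle A,B\rangle=0.
$$

The identities $Q_r^TQ_{r\perp}=0$ and $Q_rQ_{r\perp}^T=0$ give, to first order,

$$
A^TQ^*_{r\perp}+(Q_r^*)^TB=0,\qquad A(Q^*_{r\perp})^T+Q_r^*B^T=0.
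$$

Pad the matrices with zeros to make them square. For $i,j\le r$, we obtain $B_{ij}=0$ and hence $A_{ij}=0$. For $i\le r<j$, we obtain

$$
A_{ij}-\frac{s_j}{s_i}A_{ji}=K_{ij},\qquad A_{ji}-\frac{s_j}{s_i}A_{ij}=K_{ji}.
$$

Let $t=s_{r+1}/s_r\le1$. Adding the two equations for $(i,j)=(r,r+1)$ shows that $t\ne1$. So every $s_j/s_i$ is less than one, and the unique solution is $A=K/(1-t)$. Consequently

$$
0=\langle A,B\rangle=\langle A,K-A\rangle=-\frac{2t}{(1-t)^2},
$$

which gives $w=0$. ∎

## Appendix E: Proof of Theorem 3

Choose $b\in(0,a)$ and $c\in(0,a')$ with $\rho^2bc\ge\theta^2$, and put $h(x)=\phi(x)-cx$. The definition of $a'$ gives $h(\sigma)>2s_{r+1}$. For small $\delta$, we therefore have $\phi'\ge\max(b,c)$ on $[\sigma-\delta,\infty)$, and $h(\sigma-\delta)\ge2\sigma_{r+1}(Q(X))$ for all $X\in\mathcal N_\delta$.

Let $X^k,X^{k+1}\in\mathcal N_\delta$. By (4), the matrix $Q_r^k-cX^{k+1}+2Q^k_{r\perp}$ is aligned with $Q_r^k$, and likewise at $X^*$. Lemma 1 gives

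$$
\langle H_1-cE^{k+1}+2H_2,H_1\rangle\ge\sum_{i\le r}\big(h(x_i)-h(x_i^*)\big)\big(\phi(x_i)-\phi(x_i^*)\big)\ge0.
$$

Combine this with (10) and (12), neither of which used Assumption 3(b):

$$
bc\|E^{k+1}\|^2\le c\langle E^{k+1},H_1\rangle\le\langle H_1+2H_2,H_1\rangle=\|Q^k-Q^*\|^2-\|H_2\|^2\le\theta^2\|E^k\|^2.
$$

Thus $\|E^{k+1}\|\le\rho\|E^k\|$, and the last paragraph of Appendix C applies. ∎

## Appendix F: Verification of Example 2

*An invariant family.* Write $Y=C\otimes J$, and consider

$$
X=A\otimes J,\qquad A=\begin{pmatrix}p+y&x\\x&p-y\end{pmatrix},\qquad p=\sqrt{x^2+y^2}.
$$

The point $X^*$ corresponds to $(x,y)=(1,0)$. Let $D$ and $N$ be the diagonal and off-diagonal parts of $C-A$. Then

$$
Q(X)=\big(A+\tfrac16D+\tfrac13N\big)\otimes J+\tfrac12(D-N)\otimes\big(I-\tfrac13J\big).
$$

The two terms act on orthogonal subspaces. At $X^*$, their nonzero singular values are $6,1$ and $\frac34,\frac34,\frac14,\frac14$, respectively. The threshold is $3$, so near $X^*$ only the largest one survives. The next iterate therefore belongs to the family. With $x'=(4x+1)/6$ and $y'=5y/6$, its parameters satisfy

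$$
p^+=\frac12\Big(\frac{5p+2}6+\sqrt{x'^2+y'^2}\Big),\qquad\frac{y^+}{x^+}=\frac{y'}{x'}=\frac{5x}{4x+1}\cdot\frac yx.\tag{14}
$$

*Convergence.* For $p>0$, direct expansion gives

$$
F=\lambda+\tfrac92+6(p-1)^2+3(x-1)^2.
$$

By descent, a sequence that starts in the family close to $X^*$ stays close to it. Its cluster points are fixed points of (14). At a fixed point with $y\ne0$, the second equation gives $x=1$, and the first becomes $p=(5p+1)/6$. Then $p=1$ and $y=0$, a contradiction. At a fixed point with $y=0$, we get $p=(3p+1)/4$, so $x=p=1$. Hence $X^k\to X^*$.

*The rate.* Start with $y_0\ne0$. Then

$$
\frac{y_k}{x_k}=\frac{y_0}{x_0}\prod_{j<k}\Big(1+\frac{x_j-1}{4x_j+1}\Big)\longrightarrow0.
$$

All the factors are positive, so $\sum_j|x_j-1|=\infty$. It follows that $\sum_k\|X^k-X^*\|=\infty$.

*Assumption 3(a).* The tangent space $\mathcal T$ at $X^*$ consists of the matrices $(c_i+d_j)_{ij}$. The bipartite graphs of $\Omega$ and of its complement are both connected, so no nonzero element of $\mathcal T$ vanishes on either set. As rank-one matrices $X$ tend to $X^*$, the directions of $E=X-X^*$ accumulate in $\mathcal T$. Hence $\|\mathcal P_\Omega E\|^2/\|E\|^2$ stays in a compact subinterval of $(0,1)$, and (a) holds with $\gamma=0$.

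It remains to check that $\|H_2\|<\|Q-Q^*\|$ for small $E\ne0$. Since $s_1=6$ and $s_2=1$, the matrix $\frac12Q_r+2Q_{r\perp}$ is aligned with $Q_r$ near $X^*$. Lemma 1 then gives $\|Q-Q^*\|^2-\|H_2\|^2\ge\frac12\|H_1\|^2$. If $H_1=0$, then $Q-Q^*=E-\frac12\mathcal P_\Omega E$ is orthogonal to $\mathcal T$, so $\|\mathcal P_{\mathcal T}E\|\le\frac12\|E\|$. This is impossible for small $E\ne0$, because $\|\mathcal P_{\mathcal T}E\|/\|E\|\to1$. ∎
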